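\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bhx}{\bm{h}_{\mathrm{x}}}
\newcommand{\bhu}{\bm{h}_{\mathrm{u}}}
\newcommand{\hx}[1]{h_{\mathrm{x},#1}}
\newcommand{\hu}[1]{h_{\mathrm{u},#1}}
\newcommand{\byx}{\bm{y}_{\mathrm{x}}}
\newcommand{\byu}{\bm{y}_{\mathrm{u}}}
\newcommand{\Du}{D_{\mathrm{u}}}
\newcommand{\Exu}{E_{\mathrm{xu}}}
\newcommand{\Extu}{E_{\mathrm{x}\times\mathrm{u}}}
\DeclareMathOperator{\sech}{sech}

\title{A short proof of source recovery in nonlinear ICA\\
with density ratio estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

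\begin{document}
\maketitle

\begin{abstract}
Contrastive learning obtains a representation of data by fitting a model to
a density ratio. Sasaki and Takenouchi proved that a model with one term for
each pair of scalar features recovers the sources in nonlinear independent
component analysis (ICA), using complementary data whose dimension need not
exceed that of the input. Their proof eliminates a Jacobian between two
matrix equations and then applies a lemma on simultaneously diagonal matrix
products. We give a direct proof that needs no lemma: differentiate, compare
coefficients, and divide one scalar equation by another. The original proof
uses a rank condition that is missing from the printed statement. We state
this condition and show that the theorem is false without it. Our argument
also gives recovery of individual sources, and a variant covers
nondifferentiable mixing functions. Finally, we record a proof in a few lines
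of their theorem on maximization of mutual information (MI), following
Kullback and Leibler.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A basic question in unsupervised learning is whether a learned representation
corresponds to the variables that generated the data. Nonlinear ICA makes the
question precise: the data is an unknown invertible function of latent
sources, and each source is to be recovered. Independence of the sources does
not suffice for this \citep{HP99}. Recovery becomes possible when the sources
depend on a second observed variable, such as a time segment label
\citep{HM16}, the preceding observation \citep{HM17}, or a general auxiliary
variable \citep{HST19}.

\citet{ST22} studied this problem through the density ratio between input
data and \emph{complementary data}. Their source recovery theorem (their
Theorem~3, with Assumptions (B$'$1--6)) extends the model of \citet{HM17}
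from time series to general complementary data. It asks for nondegeneracy at
only two values of the complementary data. To our knowledge, their proof is
the only published one. It rests on a linear algebra lemma derived for the
purpose, which they single out as the reason why the extension is not
straightforward.

The main contribution of this paper is a simpler proof of that theorem. As in
the earlier work, we start from a mixed derivative of the log-density ratio.
We then observe that the gradients of the true and of the learned features of
the complementary data are two bases of one vector space, and that neither
basis depends on the sources. Comparing coefficients gives a separate scalar
equation for each entry of the Jacobian from sources to features. The theorem
follows by dividing two such equations.

\citet[Theorem~1]{ST22} also characterized the representations that maximize
MI. We include a short proof of this result, which removes their
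invertibility assumption. That proof is the classical sufficiency argument of
\citet{KL51}, and we claim no new idea in it. We do not revisit the other
results of \citet{ST22}.

Each of the two printed statements omits a condition that its original proof
uses: a rank condition for source recovery, and finiteness of MI in the
converse part of the MI theorem. We give counterexamples to the statements
without these conditions. We prove both theorems with no assumption beyond
those used in the original proofs.

Section~\ref{sec:background} fixes the setting and reviews the existing proof
techniques. Section~\ref{sec:results} states the theorems and compares the
proofs, and Section~\ref{sec:conclusion} concludes. The appendices contain
all proofs, the main one being Appendix~\ref{app:ica}.

\section{Problem formulation and background}
\label{sec:background}

We first describe the density ratio model and then recall how recovery
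theorems have been proved so far.

\subsection{Density ratio model}

Let input data $\bx\in\R^n$ and complementary data $\bu\in\R^{\Du}$ have a
joint density $p(\bx,\bu)$. We write $\Exu$ and $\Extu$ for expectations
under $p(\bx,\bu)$ and $p(\bx)p(\bu)$. Logistic regression between samples
from these two densities estimates their log-ratio. We study
\emph{representation functions} $\bhx$ and $\bhu$ for which the fit is exact:
\begin{equation}
 \log\frac{p(\bx,\bu)}{p(\bx)p(\bu)}
 =\psi(\bhx(\bx),\bhu(\bu))+a(\bhx(\bx))+b(\bhu(\bu))
 \label{eq:model}
\end{equation}
for some scalar functions $\psi$, $a$ and $b$. All functions are measurable.

In nonlinear ICA, $\bx=\bm{f}(\bs)$ with latent sources
$\bs=(s_1,\dots,s_n)^\top$. We regard the learned features as functions of
the sources,
\[
 \bz(\bs):=\bhx(\bm{f}(\bs)),
\]
and abbreviate $\partial z_j/\partial s_i$ to $\partial_i z_j$. The symbol
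$\nabla$ always denotes the gradient in $\bu$. In this setting, $\bs$ ranges
over $\R^n$, $\bu$ ranges over an open subset of $\R^{\Du}$, and identities
between densities are understood pointwise.

\subsection{Existing proofs of source recovery}
\label{ssec:existing}

One technique differentiates twice in the features and solves a linear system
obtained from $2n+1$ values of the auxiliary variable \citep{HST19}. It needs
a variability assumption at every value of the sources, which the theorem
considered here does not make.

A second technique, due to \citet{HM17}, differentiates once in each of the
two variables and compares the resulting matrix equations at several points.
There, and in \citet{SO23}, the Jacobian is determined through an
eigendecomposition with distinct eigenvalues. The short proof for linear ICA
in \citet{HKM24} also ends with an eigendecomposition. Related theorems of
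\citet{Halva21} and \citet{MH24} impose nondegeneracy of mixed derivatives on
every open set. All of these results have hypotheses different from those
below.

\citet[Appendix~D]{ST22} adapt the second technique. From two matrix
equations they eliminate the Jacobian and find that a product
$\bm{A}\bm{D}(\bv)\bm{B}$ is diagonal, where $\bm{D}(\bv)$ is diagonal and
$\bm{A}$, $\bm{B}$ are constant and invertible. Their lemma shows that
$\bm{A}$ and $\bm{B}$ are scaled permutations, and this is substituted back
into a formula for the Jacobian. We take the mixed derivative, and the idea
of comparing it at two points, from these works.

\section{Source recovery and maximization of MI through density ratios}
\label{sec:results}

This section states the two theorems and explains which steps of the earlier
proofs are removed.

\subsection{Nonlinear ICA: Recovery by comparing coefficients}

\paragraph{The recovery theorem:}
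Assumptions (B$'$1--6) below are those of \citet{ST22}. Conditions (S) and
(R) spell out what the derivatives in their proof require.

\begin{theorem}[\citealp{ST22}, Theorem~3]
\label{thm:ica}
Let $\bhx$ and $\bhu$ take values in $\R^n$, and assume the following.
\begin{enumerate}
 \item[(B$'$1)] For differentiable scalar functions $q_i$ and $\lambda_i$,
 \[
  \log p(\bs|\bu)=\sum_{i=1}^n q_i(s_i,\lambda_i(\bu))-\log Z(\bu).
 \]
 \item[(B$'$2)] $\bx=\bm{f}(\bs)$ with $\bm{f}$ invertible.
 \item[(B$'$3)] $n\le\Du$.
 \item[(B$'$4)] There are points $\bu_1$ and $\bu_2$ such that none of the
 functions
 \[
  \alpha_i^k(v):=\partial_v\partial_r q_i(v,r)\big|_{r=\lambda_i(\bu_k)}
  \qquad(i=1,\dots,n,\ k=1,2)
 \]
 has a zero.
 \item[(B$'$5)] The vectors
 $\bm{\alpha}(\bv):=\bigl(\alpha_i^2(v_i)/\alpha_i^1(v_i)\bigr)_{i=1}^n$ are
 linearly independent at some $n$ points $\bv\in\R^n$.
 \item[(B$'$6)] $\bhx$ is invertible, and \eqref{eq:model} holds with
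 $\psi(\bhx,\bhu)=\sum_{j=1}^n\psi_j(\hx{j},\hu{j})$ for differentiable
 functions $\psi_j$.
 \item[(S)] $\bz$ and $\bhu$ are differentiable, and the mixed derivatives
 $\partial_v\partial_r\psi_j(v,r)$ exist.
 \item[(R)] For $k=1,2$, the vectors
 $\nabla\lambda_1(\bu_k),\dots,\nabla\lambda_n(\bu_k)$ are linearly
 independent.
\end{enumerate}
Then there is a permutation $\pi$ such that each $\hx{j}(\bx)$ is an
invertible function of $s_{\pi(j)}$ alone.
\end{theorem}

Appendix~\ref{app:ica} contains the proof. Its key step is the scalar
identity
\[
 \beta_j^k(\bs)\,\partial_i z_j(\bs)=m_{ij}^k\,\alpha_i^k(s_i),
\]
where the $m_{ij}^k$ are constants and $\beta_j^k$ is a nowhere vanishing
mixed derivative of $\psi_j$. Each entry of the Jacobian is therefore zero
everywhere or nowhere. Where it is nonzero, it cancels between $k=1$ and
$k=2$. This cancellation replaces the elimination of the Jacobian, the lemma
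on diagonal products and the back-substitution described in
Section~\ref{ssec:existing}. No matrix is inverted and no eigenvalue appears.
The linear algebra that remains is dimension counting and the uniqueness of
coordinates in a basis. The invertibility of $\bhx$ is not used.

\paragraph{The conditions implicit in the original proof:}
The first matrix equation in Appendix~D of \citet{ST22} contains the
Jacobians of $\bz$ and $\bhu$ and the mixed derivatives of $\psi_j$, which is
(S). It also contains the Jacobian of $\bu$ with respect to
$\bm{r}=\bm{\lambda}(\bu)$, evaluated at $\bu_1$ and $\bu_2$. This
presupposes a differentiable map $\bu(\bm{r})$ through $\bu_k$ with
$\bm{\lambda}(\bu(\bm{r}))=\bm{r}$, and the chain rule then gives (R).
Assumption (B$'$3) is a consequence of (R), but it cannot take its place.

\begin{proposition}
\label{prop:rank}
Theorem~\ref{thm:ica} is false if (R) is omitted. It remains false if (R) is
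required at only one of the points $\bu_1$, $\bu_2$.
\end{proposition}

The examples are in Appendix~\ref{app:rank}. They show that the relevant
dimension of the complementary data is the number of directions in which it
acts on the sources.

\paragraph{Two extensions:}
The same comparison of coefficients gives the following statements. Neither
is needed for Theorem~\ref{thm:ica}.

\begin{proposition}
\label{prop:ext}
Keep the assumptions of Theorem~\ref{thm:ica}, except as indicated.
\begin{enumerate}
 \item[(a)] Omit (B$'$5). For every $i$ such that $\alpha_i^2/\alpha_i^1$ is
 not constant, some $\hx{j}(\bx)$ is an invertible function of $s_i$ alone.
 \item[(b)] Omit the differentiability of $\bz$, and suppose that $\bz$ is a
 bijection of $\R^n$ and that the $q_i$ and $\psi_j$ are $C^2$. Then the
 conclusion of Theorem~\ref{thm:ica} holds.
\end{enumerate}
\end{proposition}

Both parts are proved in Appendix~\ref{app:ext}. Part (b) allows piecewise
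linear mixing and representation functions, such as invertible networks with
leaky ReLU activations.

\subsection{Maximization of mutual information}

Put $\byx:=\bhx(\bx)$ and $\byu:=\bhu(\bu)$, now of arbitrary dimensions, and
let $I(\cdot,\cdot)$ denote MI. By the data processing inequality,
$I(\byx,\byu)$ is at most $I(\bx,\bu)$. The next theorem describes the case
of equality.

\begin{theorem}[\citealp{ST22}, Theorem~1]
\label{thm:mi}
Assume that
\begin{enumerate}
 \item[(A1)] the densities $p(\bx,\bu)$, $p(\bx)$ and $p(\bu)$ are positive.
\end{enumerate}
If \eqref{eq:model} holds almost everywhere for some $\psi$, $a$ and $b$,
then $I(\byx,\byu)=I(\bx,\bu)$. Conversely, if
$I(\byx,\byu)=I(\bx,\bu)<\infty$, then such $\psi$, $a$ and $b$ exist.
\end{theorem}

The original proof assumes that $\bhx$ and $\bhu$ can be completed to
invertible maps (their Assumption (A2)). It splits $I(\bx,\bu)$ into three
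terms and translates two of them into conditional independence relations. The
proof in Appendix~\ref{app:mi} treats $(\byx,\byu)$ as a single statistic for
distinguishing $p(\bx,\bu)$ from $p(\bx)p(\bu)$, as in \citet{KL51}, and
needs none of these steps. Sufficiency has also been used to analyze learned
representations by \citet{Federici20} and \citet{LM25}.

The original proof of the converse cancels $I(\byx,\byu)$ against
$I(\bx,\bu)$, and so it also needs finite MI. Appendix~\ref{app:infinite}
shows that the converse can fail when MI is infinite, even under (A2).

\section{Conclusion}
\label{sec:conclusion}

The source recovery theorem of Sasaki and Takenouchi follows from one scalar
identity, obtained by comparing coefficients in a mixed derivative of the
log-density ratio. The proof shows where a rank condition on the
complementary data enters, and examples show that this condition cannot be
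dropped at either of the two points. Their theorem on maximization of MI
follows from a single conditional expectation of the density ratio.

\appendix

\section{Proof of Theorem~\ref{thm:ica}}
\label{app:ica}

\begin{proof}
\emph{Differentiate.} Since $\bm{f}$ is invertible, the density ratio equals
$p(\bu|\bx)/p(\bu)=p(\bu|\bs)/p(\bu)=p(\bs|\bu)/p(\bs)$. Hence (B$'$1) and
(B$'$6) give
\begin{equation}
 \sum_i q_i(s_i,\lambda_i(\bu))-\sum_j\psi_j(z_j(\bs),\hu{j}(\bu))
 =A(\bs)+B(\bu)
 \label{eq:basic}
\end{equation}
for some functions $A$ and $B$. Take the gradient in $\bu$ at $\bu_k$, and
then the derivative in $s_i$. With
$\beta_j^k(\bs):=(\partial_v\partial_r\psi_j)(z_j(\bs),\hu{j}(\bu_k))$, we get
\begin{equation}
 \alpha_i^k(s_i)\,\nabla\lambda_i(\bu_k)
 =\sum_j\partial_i z_j(\bs)\,\beta_j^k(\bs)\,\nabla\hu{j}(\bu_k).
 \label{eq:mixed}
\end{equation}

\emph{Compare coefficients.} For fixed $\bs$ and $k$, the $n$ left-hand sides
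of \eqref{eq:mixed} are linearly independent by (B$'$4) and (R). They lie in
the span of the $n$ vectors $\beta_j^k(\bs)\nabla\hu{j}(\bu_k)$, so these
vectors are linearly independent too. Thus $\beta_j^k$ has no zero, and
$\nabla\lambda_i(\bu_k)=\sum_j m_{ij}^k\nabla\hu{j}(\bu_k)$ for unique numbers
$m_{ij}^k$, which do not depend on $\bs$. By \eqref{eq:mixed},
\begin{equation}
 \beta_j^k(\bs)\,\partial_i z_j(\bs)=m_{ij}^k\,\alpha_i^k(s_i)
 \qquad\text{for all }\bs,\ i,\ j,\ k.
 \label{eq:key}
\end{equation}

\emph{Divide.} Say that $z_j$ \emph{uses} $s_i$ if $\partial_i z_j$ is nonzero
at some point. In that case \eqref{eq:key} shows that $m_{ij}^1$ and
$m_{ij}^2$ are nonzero, and hence that $\partial_i z_j$ is nonzero at every
point. Dividing the equation for $k=2$ by the one for $k=1$ gives
\begin{equation}
 \frac{\beta_j^2(\bs)}{\beta_j^1(\bs)}
 =\frac{m_{ij}^2}{m_{ij}^1}\cdot\frac{\alpha_i^2(s_i)}{\alpha_i^1(s_i)}
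 \qquad\text{for all }\bs.
 \label{eq:ratio}
\end{equation}
The left-hand side does not involve $i$. If $z_j$ used two sources, one
component of $\bm{\alpha}$ would therefore be a constant multiple of another,
contrary to (B$'$5). So each of the $n$ features uses at most one source.
Each of the $n$ sources is used, because the left-hand side of
\eqref{eq:mixed} is nonzero. Hence there is a permutation $\pi$ such that
$z_j$ is a function of $s_{\pi(j)}$ alone. Its derivative has no zero, so it
is one-to-one by Rolle's theorem.
\end{proof}

\section{Proof of Theorem~\ref{thm:mi}}
\label{app:mi}

\begin{proof}
Let $\rho:=p(\bx,\bu)/(p(\bx)p(\bu))$ and
$\sigma:=\Extu[\rho\mid\byx,\byu]$. Then $\sigma>0$ almost everywhere, and
$\Exu[g]=\Extu[\sigma g]$ for every bounded function $g$ of $(\byx,\byu)$.
Under $p(\bx)p(\bu)$, the variables $\byx$ and $\byu$ are independent and have
their true marginal laws. Thus $\sigma$ is the density of the joint law of
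$(\byx,\byu)$ relative to the product of its marginals, and
\[
 I(\bx,\bu)=\Exu[\log\rho],\qquad I(\byx,\byu)=\Exu[\log\sigma].
\]
If \eqref{eq:model} holds, then $\rho$ is a function of $(\byx,\byu)$. So
$\sigma=\rho$, and the two values agree. Conversely, if they agree and are
finite, then
\[
 \Exu\Bigl[\frac{\sigma}{\rho}-1-\log\frac{\sigma}{\rho}\Bigr]
 =\Extu[\sigma]-1-I(\byx,\byu)+I(\bx,\bu)=0.
\]
Since $t-1-\log t>0$ for every positive $t\ne1$, we have $\rho=\sigma$ almost
everywhere. This is \eqref{eq:model} with $\psi=\log\sigma$ and $a=b=0$.
\end{proof}

\section{Counterexamples without the implicit conditions}

\subsection{Proof of Proposition~\ref{prop:rank}}
\label{app:rank}

\begin{proof}
Let $n=\Du=2$, let $\bu=(t,w)$ be uniform on $(-2,2)^2$, and let $\bx=\bs$.
With the $C^2$ function $\chi(r):=\max(r,0)^3$, put
\[
 q_1(v,r):=rv-v^2/2,\qquad q_2(v,r):=rv+\chi(r)\tanh v-v^2/2 .
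\]
Take $\lambda_2(\bu):=t$, $\bu_1:=(-1,1)$ and $\bu_2:=(1,0)$. For any
differentiable $\lambda_1$, the density in (B$'$1) is normalizable, and
\[
 \alpha_1^1=\alpha_1^2=\alpha_2^1=1,\qquad \alpha_2^2(v)=1+3\sech^2 v .
\]
So (B$'$1--5) hold. We show that (B$'$6) and (S) can hold for the invertible
linear map $\bhx(\bx):=(s_1+s_2,\,s_2)$, whose first component mixes the
sources.

First take $\lambda_1(\bu):=t$. The log-density ratio is
\[
 t\,(s_1+s_2)+\chi(t)\tanh s_2
 -\bigl\{\|\bs\|^2/2+\log p(\bs)\bigr\}-\log Z(\bu).
\]
With $\bhu(\bu):=(t,t)$, these four terms serve as $\psi_1$, $\psi_2$, $a$ and
$b$, because $\bhx$ is invertible and $Z$ depends only on $\bhu(\bu)$. This
proves the first claim.

For the second claim, put $\eta:=t-w^2\chi(-t)$ and
$\lambda_1(\bu):=t+\chi(-\eta)$. We have $\eta=t$ when $t\ge0$ and $\eta<0$
when $t<0$, so $\chi(t)=\chi(\eta)$. The log-density ratio is now
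\[
 \lambda_1(\bu)\,(s_1+s_2)
 +\bigl\{\chi(\eta)\tanh s_2-\chi(-\eta)s_2\bigr\}
 -\bigl\{\|\bs\|^2/2+\log p(\bs)\bigr\}-\log Z(\bu),
\]
which has the required form with $\bhu:=(\lambda_1,\eta)$. At $\bu_1$ we have
$\nabla\lambda_2=(1,0)^\top$ and $\partial\lambda_1/\partial w=24$, so the
rank condition holds there. Exchanging the names of $\bu_1$ and $\bu_2$
preserves (B$'$4--5) and gives an example for the other point.
\end{proof}

\subsection{Infinite mutual information}
\label{app:infinite}

Let $x'$ have density proportional to $(e+|x'|)^{-1}\log^{-2}(e+|x'|)$. This
density is bounded and has differential entropy $H(x')=+\infty$. Let
$u':=x'+\varepsilon$ with an independent standard Gaussian $\varepsilon$.
Adding independent noise does not decrease entropy, so
$I(x',u')=H(u')-H(\varepsilon)=\infty$.

Let $(x'',u'')$ be a Gaussian pair with correlation $1/2$, independent of
$(x',u')$. Put $\bx:=(x',x'')$ and $\bu:=(u',u'')$, and let $\bhx$ and $\bhu$
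select the first coordinates. Then (A1) holds, both representation functions
extend to the identity map, and $I(\byx,\byu)=I(\bx,\bu)=\infty$. The density
ratio has a nonconstant factor depending on $(x'',u'')$, so \eqref{eq:model}
fails.

\section{Proof of Proposition~\ref{prop:ext}}
\label{app:ext}

\begin{proof}
(a) Equations \eqref{eq:mixed}--\eqref{eq:ratio} do not depend on (B$'$5). By
\eqref{eq:mixed}, some $z_j$ uses $s_i$. If it also used $s_l$ with $l\ne i$,
then \eqref{eq:ratio} would express $\alpha_i^2(s_i)/\alpha_i^1(s_i)$ as a
function of $s_l$ alone, making it constant. So $z_j$ depends only on $s_i$,
and its derivative has no zero.

(b) We stop after the derivative in $\bu$. This is an infinitesimal version
of the linear identifiability step in \citet{HM16} and \citet{KKMH20}. Define
the $C^1$ functions
\[
 F_i^k(v):=(\partial_r q_i)(v,\lambda_i(\bu_k)),\qquad
 G_j^k(v):=(\partial_r\psi_j)(v,\hu{j}(\bu_k)).
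\]
Each $F_i^k$ is one-to-one by (B$'$4). By \eqref{eq:basic}, the vector
\[
 \sum_i F_i^k(s_i)\nabla\lambda_i(\bu_k)
 -\sum_j G_j^k(z_j(\bs))\nabla\hu{j}(\bu_k)
\]
does not depend on $\bs$. Varying $s_i$ alone shows that
$\nabla\lambda_i(\bu_k)=\sum_j m_{ij}^k\nabla\hu{j}(\bu_k)$ for some numbers
$m_{ij}^k$. By (R), the $\nabla\hu{j}(\bu_k)$ are linearly independent and the
matrix $(m_{ij}^k)_{i,j}$ is invertible. Comparing coefficients gives, with
constants $c_j^k$,
\begin{equation}
 G_j^k(z_j(\bs))=\sum_i m_{ij}^kF_i^k(s_i)+c_j^k .
 \label{eq:integrated}
\end{equation}

Fix $j$. The right-hand sides for $k=1,2$ form a $C^1$ map $\R^n\to\R^2$
whose image lies on the $C^1$ curve $v\mapsto(G_j^1(v),G_j^2(v))$. Such a
curve has area zero. By the inverse function theorem, every $2\times2$ minor
of the Jacobian of this map therefore vanishes. Dividing the minor for columns
$i\ne l$ by $\alpha_i^1(s_i)\alpha_l^1(s_l)$, we obtain
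\[
 m_{ij}^1m_{lj}^2\,\frac{\alpha_l^2(s_l)}{\alpha_l^1(s_l)}
 =m_{lj}^1m_{ij}^2\,\frac{\alpha_i^2(s_i)}{\alpha_i^1(s_i)}
 \qquad\text{for all }\bs .
\]
By (B$'$5), $m_{ij}^1m_{lj}^2=0$ whenever $i\ne l$.

Choose $\pi(j)$ with $m_{\pi(j)j}^2\ne0$. Then $m_{ij}^1=0$ for $i\ne\pi(j)$.
Since $(m_{ij}^1)_{i,j}$ is invertible, $\pi$ is a permutation and
$m_{\pi(j)j}^1\ne0$. Equation \eqref{eq:integrated} with $k=1$ now gives
$s_{\pi(j)}=g_j(z_j(\bs))$ for some function $g_j:\R\to\R$. Thus, up to the
permutation $\pi$, the bijection $\bz^{-1}$ of $\R^n$ is the product map
$g_1\times\dots\times g_n$, and so each $g_j$ is a bijection.
\end{proof}

\end{document}
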